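# An elementary proof of the law of the iterated logarithm for the multivariate kernel mode estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokkadem and Pelletier identified the almost sure limit set of the normalized kernel mode estimator as an ellipsoid. Their proof relies on a law of the iterated logarithm for triangular arrays of empirical processes and on a uniform law for VC classes. We give a short proof from Taylor's formula, the inequalities of Markov and Doob, and the Borel–Cantelli lemmas. We also show that, when the bias is negligible, the original statement needs a mild condition on the bandwidth. The condition under which we prove it is necessary and sufficient.

*Keywords and phrases:* Mode, kernel estimator, law of the iterated logarithm, maximal inequality.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a density $f$ on $\mathbb R^d$ whose maximum is attained at a single point $\theta$. Given a kernel $K$ and bandwidths $h_n>0$, put

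$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),$$

and let $\theta_n$ be a random point at which $f_n$ is largest.

This estimator goes back to Parzen [13]. Its weak convergence was studied further by Eddy [4] and Romano [15] on the line, and by Konakov [10] and Samanta [16] in higher dimensions. Almost sure upper bounds appear in [4] and in Vieu [18]. The exact almost sure behaviour is the main theorem of Mokkadem and Pelletier [11, Theorem 2.4]: the limit points of

$$\sqrt{\frac{nh_n^{d+2}}{2\ln\ln n}}\;(\theta_n-\theta)$$

fill an ellipsoid, unless the bias dominates.

The proof in [11] replaces $\theta_n-\theta$ by $-[D^2f(\theta)]^{-1}\nabla f_n(\theta)$, using Pollard's uniform law [14, Theorem II.37] for $f_n$ and $D^2f_n$. The main difficulty is then that $\nabla f_n(\theta)$ is a row sum of a triangular array, all of whose terms change with $n$. Mokkadem, Pelletier and Thiam [12] stress this point when comparing $\theta_n$ with its semirecursive version. Arrays of this kind were treated by Hall [9], Deheuvels and Mason [3] and Arcones [2]. In [11], Arcones' theorem supplies the limit set as an image of the unit ball of $L^2(\mathbb R^d)$, and this image is then computed.

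We keep the reduction to the gradient and remove both results on empirical processes. Two observations make this possible.

First, the reduction does not require uniform convergence of $D^2f_n$. It is enough to bound the increments of $\nabla f_n$ between $\theta$ and the points of a grid of polynomial size. A union bound does this, and no covering number assumption is needed.

Second, the variation of the bandwidth is controlled by a single inequality. If $F$ is Lipschitz on an interval $I$ of length one and $L\ge1$, then

$$\max_I e^{F}\le\int_I(1+|F'|)\,e^{F}\le L\int_I\big(e^{F+F'/L}+e^{F-F'/L}\big).\tag{1}$$

The first step bounds the maximum by the mean plus the total variation, and the second uses $1+|z|\le Le^{|z|/L}$. We take for $F$ a partial sum, viewed as a function of the logarithm of the bandwidth. The right side of (1) is then a submartingale in the sample size. One application of Doob's inequality handles sample size and bandwidth together, with the sharp constant and without chaining or a separate oscillation estimate.

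The tools themselves are classical. The first step in (1) is the one-dimensional Sobolev inequality, used in a similar way by Gallagher [6]. The plan of obtaining a limit set from elementary exponential bounds follows de Acosta [1], and Lemma 3.3 is the quadratic case of the tilting argument of Gärtner [7] and Ellis [5]. The closest work on varying bandwidths is that of Varron [17] on the local uniform empirical process. He combines Laplace transforms with oscillation and maximal inequalities, and by counting bandwidth scales he obtains an upper bound with an extra factor $\sqrt2$. The same count appears in the number $\rho$ below, whose definition is analogous to the constants for subsequences in Gut [8] and Weber [19].

Section 2 contains the statements. The theorem of [11] is proved in Sections 3.1–3.4. Section 3.5, which that proof does not use, shows that our bandwidth condition cannot be weakened.

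## 2. Assumptions and results

We write $\|\cdot\|$ for the Euclidean norm and make the following assumptions.

**(H1)** i) $K$ is twice differentiable with bounded second derivatives, has compact support, and $\int K=1$;

ii) for some integer $q\ge2$, $\int_{\mathbb R}y_j^sK(y)\,dy_j=0$ for $1\le j\le d$ and $1\le s\le q-1$.

**(H2)** i) $f$ is uniformly continuous, and $f(x)<f(\theta)$ for $x\ne\theta$;

ii) $f$ is of class $C^2$ near $\theta$ and $q+1$ times differentiable at $\theta$, and $H=D^2f(\theta)$ is invertible.

**(H3)** $h_n\to0$ and $nh_n^{d+4}/\ln n\to\infty$.

These are consequences of (A1–A7) in [11], where the covering number condition includes boundedness. Set

$$G=\int\nabla K\,\nabla K^{\mathsf T},\qquad B_q=\frac{(-1)^{q+1}}{q!}\,H^{-1}\sum_{j=1}^d\Big(\int y_j^qK(y)\,dy\Big)\nabla\frac{\partial^qf}{\partial x_j^q}(\theta).$$

The matrix $G$ is positive definite. Indeed, if $u^{\mathsf T}Gu=0$ with $u\neq0$, then $K$ is constant on every line parallel to $u$, so $K\equiv0$ by compactness of its support. We may therefore define

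$$\mathcal E=\{\nu\in\mathbb R^d:\ \nu^{\mathsf T}HG^{-1}H\nu\le f(\theta)\},\qquad r_n=\sqrt{\frac{2\ln\ln n}{nh_n^{d+2}}},\qquad c_n=\frac{nh_n^{d+2q+2}}{\ln\ln n}.$$

Finally, we count the scales visited by the bandwidth in each dyadic block. Put $t_n=\ln(1/h_n)$ and

$$J_k=\{\lfloor t_n\rfloor:\ 2^k\le n<2^{k+1}\},\qquad N_k=\#J_k,\qquad \rho=\inf\Big\{\lambda>0:\ \sum_{k\ge1}N_k\,k^{-\lambda^2}<\infty\Big\}.$$

**Remarks.**

1) By (H3), $0\le t_n\le(\ln n)/(d+4)$ for large $n$. Hence $1\le N_k\le k$ for large $k$, and $1\le\rho\le\sqrt2$.

2) If $h_m/h_n$ stays between two positive constants for $n\le m\le2n$, then $(N_k)$ is bounded and $\rho=1$. This covers regularly varying bandwidths, and it holds whenever $c_n\to c\in(0,\infty)$.

3) We also have $\rho=1$ if $(h_n)$, or $(n^ah_n)$ for some real $a$, is eventually monotone. In that case $\tau_n=t_n-a\ln n$ is eventually monotone and $O(\ln n)$, while $N_k\le|\tau_{2^{k+1}}-\tau_{2^k}|+O(1)$. So $N_1+\dots+N_k=O(k)$, and summation by parts gives the claim.

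**Theorem 2.1** (Law of the iterated logarithm)**.** *Assume (H1–H3). The following statements hold with probability one.*

*i) If $c_n\to0$ and $\rho=1$, then $(\theta_n-\theta)/r_n$ is relatively compact with limit set $\mathcal E$.*

*ii) If $c_n\to c\in(0,\infty)$, then $(\theta_n-\theta)/r_n$ is relatively compact with limit set $\sqrt{c/2}\,B_q+\mathcal E$.*

*iii) If $c_n\to\infty$, then $(\theta_n-\theta)/h_n^q\to B_q$.*

This is Theorem 2.4 of [11], except that Part i) is printed there without the condition $\rho=1$. The next result shows that the conclusion of Part i) is false whenever $\rho\ne1$. Theorem 2.1 therefore covers every case in which the printed statement is true.

**Theorem 2.2** (Limit set for an arbitrary bandwidth)**.** *Assume (H1–H3) and $c_n\to0$. With probability one, $(\theta_n-\theta)/r_n$ is relatively compact with limit set $\rho\,\mathcal E$.*

The case $\rho>1$ does occur. Take $\frac1{d+2q+2}<\alpha<\beta<\frac1{d+4}$ and

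$$h_n=n^{-\alpha-(\beta-\alpha)\sin^2(\pi\log_2n)}.$$

This sequence meets the bandwidth assumptions of [11, Theorem 2.4], and $c_n\to0$. In the $k$-th block, $t_n$ crosses an interval of length of order $k$ by steps tending to zero. Thus $N_k$ is of order $k$, and $\rho=\sqrt2$.

## 3. Proofs

Throughout, $n$ and $k$ are large, and $C$ denotes constants depending only on $d$, $K$ and $f$. If $Y$ is centred and $|Y|\le\eta\le1$, expanding the exponential gives

$$\ln \mathrm Ee^Y\le \mathrm EY^2\qquad\text{and}\qquad\ln \mathrm Ee^Y=\tfrac12(1+O(\eta))\,\mathrm EY^2,\tag{2}$$

with an absolute constant in $O(\eta)$.

Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|\le1$ and $\mathrm P(Y_i\ne0)\le p$. Markov's inequality and the first part of (2), applied to $\pm\eta(Y_i-\mathrm EY_i)/2$, yield the Bernstein-type bound

$$\mathrm P\Big(\Big|\sum_{i=1}^n(Y_i-\mathrm EY_i)\Big|\ge\eta np\Big)\le2e^{-\eta^2np/4},\qquad0<\eta\le1.\tag{3}$$

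### 3.1. Consistency of the estimator

Put $W_n=f_n-\mathrm Ef_n$. For each $\varepsilon>0$ there is $\kappa>0$ such that, for all $x$,

$$\mathrm P\big(|W_n(x)|>\varepsilon\big)\le2e^{-\kappa nh_n^d},\tag{4}$$

$$\mathrm P\big(\|\nabla W_n(x)-\nabla W_n(\theta)\|>\varepsilon\|x-\theta\|\big)\le2d\,e^{-\kappa nh_n^{d+4}}.\tag{5}$$

Both follow from (3) with $p=Ch_n^d$, since $f$ is bounded and $K$ has compact support. For (4), take $Y_i=K((x-X_i)/h_n)/\sup|K|$ and let $\eta$ be a small constant. For (5), with $x\neq\theta$ and $1\le j\le d$, take

$$Y_i=\frac{h_n}{C\|x-\theta\|}\Big[\partial_jK\Big(\frac{x-X_i}{h_n}\Big)-\partial_jK\Big(\frac{\theta-X_i}{h_n}\Big)\Big]$$

and let $\eta$ be a small multiple of $h_n^2$.

By (H3), the bounds (4) and (5) decrease faster than any power of $n$. Moreover, $W_n$ and $\nabla W_n$ have Lipschitz constants $O(h_n^{-d-2})=o(n)$. Fix an $n^{-2}$-net $\Gamma_n$ of the unit ball with $O(n^{2d})$ points.

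Replacing $X_i$ by an independent copy makes $W_n$ independent of $X_i$ and changes it uniformly by at most $C/(nh_n^d)=o(1)$. So (4), with threshold $2\varepsilon$, also holds at each random point $X_i+z$, where $i\le n$ and $z\in\Gamma_n$. By the Borel–Cantelli lemma and the Lipschitz bound, almost surely $W_n(\theta)\to0$, and $W_n\to0$ uniformly on the unit balls centred at $X_1,\dots,X_n$.

Since $\int f_n=1$, we have $f_n(\theta_n)>0$, so $\theta_n$ lies in one of these balls. Also $\mathrm Ef_n\to f$ uniformly, by uniform continuity. Therefore

$$f(\theta_n)=f_n(\theta_n)+o(1)\ge f_n(\theta)+o(1)=f(\theta)+o(1)\quad\text{a.s.}$$

A uniformly continuous density vanishes at infinity, so (H2) i) forces $\theta_n\to\theta$ a.s.

### 3.2. Reduction to the gradient at the mode

Define

$$V_n=r_n^{-1}(f(\theta)G)^{-1/2}\,\nabla W_n(\theta),\qquad\Delta=-H^{-1}(f(\theta)G)^{1/2}.$$

The inequality defining $\mathcal E$ reads $\|\Delta^{-1}\nu\|\le1$, so $\Delta$ maps the closed unit ball onto $\mathcal E$.

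**Lemma 3.1.** *Almost surely,*

$$\theta_n-\theta=r_n\Delta V_n+h_n^qB_q+o\big(r_n\|V_n\|+r_n+h_n^q\big).$$

*Proof.* Apply (5) at the points of $\theta+\Gamma_n$, then the Borel–Cantelli lemma and the Lipschitz bound. For each $\varepsilon>0$, almost surely for large $n$,

$$\|\nabla W_n(x)-\nabla W_n(\theta)\|\le\varepsilon\|x-\theta\|+1/n\qquad\text{whenever }\|x-\theta\|\le1.$$

Next, $D^2\mathrm Ef_n(x)=\int K(y)D^2f(x-h_ny)\,dy$ tends to $H$ as $n\to\infty$ and $x\to\theta$. Since $\theta_n\to\theta$ and $1/n=o(r_n)$, it follows that

$$0=\nabla f_n(\theta_n)=\nabla f_n(\theta)+H(\theta_n-\theta)+o(\|\theta_n-\theta\|+r_n).$$

As $H$ is invertible,

$$\theta_n-\theta=-H^{-1}\nabla f_n(\theta)+o(\|\nabla f_n(\theta)\|+r_n).$$

The centred part of $-H^{-1}\nabla f_n(\theta)$ is $r_n\Delta V_n$. For the mean, expand $\nabla f$ to order $q$ at $\theta$ in

$$\mathrm E\nabla f_n(\theta)=\int K(y)\nabla f(\theta-h_ny)\,dy.$$

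The constant term is zero, and the remainder is $o(h_n^q)$ uniformly on the support of $K$. By (H1) ii), every monomial of degree between $1$ and $q$, other than $y_1^q,\dots,y_d^q$, integrates to zero against $K$. Hence $-H^{-1}\mathrm E\nabla f_n(\theta)=h_n^qB_q+o(h_n^q)$. □

### 3.3. Law of the iterated logarithm for the gradient

Put $g=(f(\theta)G)^{-1/2}\nabla K$, $L_n=\ln\ln n$, $a_n=\sqrt{2nL_n}$, and

$$\xi_i(t)=e^{dt/2}\big[g(e^t(\theta-X_i))-\mathrm Eg(e^t(\theta-X_i))\big],\qquad S_m(t)=\sum_{i=1}^m\xi_i(t).$$

Then $V_n=S_n(t_n)/a_n$. The derivative $\xi_i'(t)$ has the same form as $\xi_i(t)$, with $g(y)$ replaced by the bounded, compactly supported function $\frac d2g(y)+Dg(y)y$. These formulas and the substitution $y=e^t(\theta-x)$ give

$$\|\xi_i(t)\|+\|\xi_i'(t)\|\le Ce^{dt/2},\qquad \mathrm E\|\xi_i'(t)\|^2\le C,\qquad\lim_{t\to\infty}\operatorname{Cov}\xi_i(t)=\mathrm{Id}.\tag{6}$$

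Both halves of the law come from one estimate. If $Z$ is a finite sum of independent centred variables, each bounded by $1/\ln n$, then the second part of (2) gives

$$\mathrm E\big[(\ln n)^{2Z}\big]=(\ln n)^{(1+o(1))\sigma^2},\qquad\text{where }\sigma^2=2L_n\operatorname{Var}Z,\tag{7}$$

uniformly over such $Z$.

Whenever we use (7), the parameters $t$ involved satisfy $t\le2+(\ln n)/(d+4)$, by Remark 1. By (6), $\xi_i(t)/a_n$ and $\xi_i'(t)/a_n$ are then $O(n^{-2/(d+4)})$, so the condition on the summands always holds.

#### 3.3.1. The upper bound

**Lemma 3.2.** *Almost surely, $\limsup_n\|V_n\|\le\rho$.*

*Proof.* Fix a unit vector $u$ and $\lambda>\rho$. Let $2^k\le n\le2^{k+1}$, and let $I=[j,j+1]$ with $j\in J_k$. For $m\le n$, put

$$F_m(t)=\frac{2L_n\lambda}{a_n}\,u\cdot S_m(t),\qquad Q_m=L_n\int_I\big(e^{F_m+F_m'/L_n}+e^{F_m-F_m'/L_n}\big)\,dt.$$

For each $t$, both exponents are martingales in $m$. Hence $(Q_m)$ is a positive submartingale.

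Apply (7) to $Z=\lambda\,u\cdot(S_n(t)\pm S_n'(t)/L_n)/a_n$. By (6), and since $\min J_k\to\infty$, we have $\sigma^2=\lambda^2+o(1)$ as $k\to\infty$, uniformly in $n$, $j$ and $t$. Since $L_n=(\ln n)^{o(1)}$, this gives $\mathrm EQ_n=(\ln n)^{\lambda^2+o(1)}$. By (1) and Doob's inequality,

$$\mathrm P\Big(\max_{m\le n}\max_{t\in I}u\cdot S_m(t)\ge\lambda a_n\Big)\le \mathrm P\Big(\max_{m\le n}Q_m\ge(\ln n)^{2\lambda^2}\Big)\le k^{-\lambda^2+o(1)}.\tag{8}$$

Fix an integer $b\ge1$, and use (8) for all $j\in J_k$ and all $n=2^k+l\,2^{k-b}$ with $1\le l\le2^b$. The series $\sum_k2^bN_kk^{-\lambda^2+o(1)}$ converges, so almost surely only finitely many of these events occur.

For each $m\in[2^k,2^{k+1})$, one of the chosen $n$ satisfies $m\le n\le(1+2^{-b})m$, and one of the intervals $I$ contains $t_m$. Thus

$$\limsup_m\,u\cdot V_m\le\lambda\sqrt{1+2^{-b}}\quad\text{a.s.}$$

Let $b\to\infty$ and $\lambda\downarrow\rho$, and let $u$ range over a countable dense set of unit vectors containing the coordinate vectors and their opposites. We find that $(V_n)$ is bounded and that its limit points have norm at most $\rho$. □

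#### 3.3.2. The lower bound

**Lemma 3.3.** *Let $T_n$ be random vectors, indexed by an infinite set of integers, such that $\mathrm E[(\ln n)^{2u\cdot T_n}]=(\ln n)^{\|u\|^2+o(1)}$ for every $u\in\mathbb R^d$. Then, for every $v\in\mathbb R^d$ and $\varepsilon>0$,*

$$\mathrm P(\|T_n-v\|<\varepsilon)\ge(\ln n)^{-\|v\|^2+o(1)}.$$

*Proof.* Let $0<\eta<\varepsilon/\sqrt d$. If $w$ is a coordinate vector or its opposite, then

$$\mathrm E\big[(\ln n)^{2v\cdot T_n}\mathbf 1_{\{w\cdot(T_n-v)\ge\eta\}}\big]\le \mathrm E\big[(\ln n)^{2(v+\eta w)\cdot T_n-2\eta w\cdot v-2\eta^2}\big]=(\ln n)^{\|v\|^2-\eta^2+o(1)}.$$

These $2d$ terms are negligible compared with $\mathrm E[(\ln n)^{2v\cdot T_n}]$. The event $\{\|T_n-v\|<\eta\sqrt d\}$ therefore contributes $(\ln n)^{\|v\|^2+o(1)}$ to that expectation. On this event, $2v\cdot T_n\le2\|v\|^2+2\eta\sqrt d\,\|v\|$. Consequently,

$$\mathrm P(\|T_n-v\|<\varepsilon)\ge(\ln n)^{-\|v\|^2-2\eta\sqrt d\,\|v\|+o(1)},$$

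and $\eta$ is arbitrarily small. □

**Lemma 3.4.** *Almost surely, every point of the closed unit ball is a limit point of $(V_n)$.*

*Proof.* Let $n_k=(k!)^2$ and

$$T_{n_k}=\frac{S_{n_k}(t_{n_k})-S_{n_{k-1}}(t_{n_k})}{a_{n_k}}.$$

These vectors are independent. Since $n_{k-1}/n_k=k^{-2}$, (6) gives $\sum_k\mathrm E\|V_{n_k}-T_{n_k}\|^2<\infty$, so $V_{n_k}-T_{n_k}\to0$ a.s.

By (6) and (7), Lemma 3.3 applies to $(T_{n_k})$. As $\ln n_k\le2k\ln k$, it shows that $\sum_k\mathrm P(\|T_{n_k}-v\|<\varepsilon)=\infty$ whenever $\|v\|<1$ and $\varepsilon>0$. The second Borel–Cantelli lemma, for rational $v$ and $\varepsilon$, finishes the proof, because a limit set is closed. □

### 3.4. Law of the iterated logarithm for the mode estimator

We now prove Theorem 2.1. Since $\rho\le\sqrt2$, Lemma 3.2 shows that $(V_n)$ is almost surely bounded. As $h_n^q/r_n=\sqrt{c_n/2}$, Lemma 3.1 becomes

$$\frac{\theta_n-\theta}{r_n}=\Delta V_n+\sqrt{c_n/2}\;B_q+o(1+\sqrt{c_n})\quad\text{a.s.}\tag{9}$$

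Dividing by $\sqrt{c_n/2}$ gives Part iii). In Parts i) and ii) we have $\rho=1$, by assumption and by Remark 2 respectively. By Lemmas 3.2 and 3.4, the limit set of $(V_n)$ is then the closed unit ball. That of $(\Delta V_n)$ is therefore $\mathcal E$, and (9) gives both parts. □

### 3.5. The limit set for an arbitrary bandwidth

To prove Theorem 2.2 it suffices, by (9) and Lemmas 3.2 and 3.4, to show that each fixed $v$ with $1<\|v\|<\rho$ is almost surely a limit point of $(V_n)$. We use the fact that distant scales are nearly uncorrelated. Since $\mathrm E\|\xi_1(t')\|\le Ce^{-dt'/2}$, (6) gives

$$\mathrm E\big[\|\xi_1(t)\|\,\|\xi_1(t')\|\big]\le Ce^{-d(t'-t)/2},\qquad t\le t'.\tag{10}$$

Fix a small $\varepsilon>0$, then a large integer $b$, and put

$$\delta=2^{-b},\qquad U_n=\frac{S_{\lfloor\delta n\rfloor}(t_n)}{a_n},\qquad T_n=\frac{V_n-U_n}{\sqrt{1-\delta}},\qquad A_n=\{\|T_n-v\|<\varepsilon\}.$$

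Take a residue class modulo $b+1$ containing the most elements of $J_k$. For each of these elements $j$, choose one $n\in[2^k,2^{k+1})$ with $\lfloor t_n\rfloor=j$. The resulting set $D_k$ satisfies $N_k/(b+1)\le\#D_k\le k$, and $|t_n-t_m|\ge b$ for distinct $n,m\in D_k$. All estimates below are uniform over $D_k$.

By (6), (7) and Lemma 3.3,

$$\mathrm P(A_n)\ge k^{-\|v\|^2+o(1)},\qquad n\in D_k.$$

Let $u=v/\|v\|$ and $\lambda=\|v\|-\varepsilon$. For distinct $n,m\in D_k$, the variable $Z=\lambda\,u\cdot(T_n+T_m)$ is at least $2\lambda^2$ on $A_n\cap A_m$. By (6) and (10), it satisfies $2L_n\operatorname{Var}Z\le\lambda^2(2+Ce^{-b/2})+o(1)$. Markov's inequality and (7) give

$$\mathrm P(A_n\cap A_m)\le k^{-\lambda^2(2-Ce^{-b/2})+o(1)}.$$

Since $\|v\|>1$, we have $\lambda^2(2-Ce^{-b/2})>\|v\|^2+1$ for all small $\varepsilon$ and large $b$. Then $\sum_{m\in D_k\setminus\{n\}}\mathrm P(A_n\cap A_m)=o(\mathrm P(A_n))$, and Bonferroni's inequality yields

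$$\mathrm P\Big(\bigcup_{n\in D_k}A_n\Big)\ge\frac12\sum_{n\in D_k}\mathrm P(A_n)\ge N_k\,k^{-\|v\|^2+o(1)}.$$

The sum over $k$ diverges because $\|v\|<\rho$. The $k$-th union depends only on the $X_i$ with $2^{k-b}<i<2^{k+1}$. These unions are thus independent along each residue class of $k$ modulo $b+1$, and the sum diverges along at least one class. Almost surely, therefore, $A_n$ occurs for infinitely many $n\in\bigcup_kD_k$.

It remains to bound $U_n$. Take $b$ so large that $4\delta<\varepsilon^2$. If $w$ is a coordinate vector or its opposite, (7) with $Z=2\,w\cdot U_n/\varepsilon$ gives

$$\mathrm P(w\cdot U_n\ge\varepsilon)\le k^{4\delta/\varepsilon^2-4+o(1)}\le k^{-3},\qquad n\in D_k.$$

Since $\#D_k\le k$, almost surely $\|U_n\|\le\varepsilon\sqrt d$ for all large $n\in\bigcup_kD_k$. From $V_n=\sqrt{1-\delta}\,T_n+U_n$ we obtain

$$\liminf_n\|V_n-v\|\le(1+\sqrt d)\,\varepsilon+\delta\|v\|\quad\text{a.s.}$$

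Letting $b\to\infty$ and then $\varepsilon\to0$ along a sequence proves Theorem 2.2. □

## References

[1] A. de Acosta, A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* **11** (1983) 270–276.

[2] M.A. Arcones, The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2** (1997), no. 5, 1–39.

[3] P. Deheuvels and D.M. Mason, Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** (1994) 1619–1661.

[4] W.F. Eddy, Optimum kernel estimators of the mode. *Ann. Statist.* **8** (1980) 870–882.

[5] R.S. Ellis, Large deviations for a general class of random vectors. *Ann. Probab.* **12** (1984) 1–12.

[6] P.X. Gallagher, The large sieve. *Mathematika* **14** (1967) 14–20.

[7] J. Gärtner, On large deviations from the invariant measure. *Theory Probab. Appl.* **22** (1977) 24–39.

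[8] A. Gut, Law of the iterated logarithm for subsequences. *Probab. Math. Statist.* **7** (1986) 27–58.

[9] P. Hall, Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* **56** (1981) 47–61.

[10] V.D. Konakov, On asymptotic normality of the sample mode of multivariate distributions. *Theory Probab. Appl.* **18** (1973) 836–842.

[11] A. Mokkadem and M. Pelletier, The law of the iterated logarithm for the multivariate kernel mode estimator. *ESAIM Probab. Stat.* **7** (2003) 1–21.

[12] A. Mokkadem, M. Pelletier and B. Thiam, Joint behaviour of semirecursive kernel estimators of the location and of the size of the mode of a probability density function. arXiv:0801.2070.

[13] E. Parzen, On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** (1962) 1065–1076.

[14] D. Pollard, *Convergence of Stochastic Processes.* Springer, New York (1984).

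[15] J. Romano, On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** (1988) 629–647.

[16] M. Samanta, Nonparametric estimation of the mode of a multivariate density. *South African Statist. J.* **7** (1973) 109–117.

[17] D. Varron, Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.

[18] P. Vieu, A note on density mode estimation. *Statist. Probab. Lett.* **26** (1996) 297–307.

[19] M. Weber, The law of the iterated logarithm on subsequences: characterizations. *Nagoya Math. J.* **118** (1990) 65–97.
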